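# Inferring causal relations under dependent noise: the exact tolerance of the entropy criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Information Geometric Causal Inference prefers the causal direction in which the entropy decreases. Daniušis et al. showed that an entropy gap $\Delta$ survives noise of variance $\sigma<(e^{2\Delta}-1)/J$, where $J$ is the Fisher information of the noiseless effect. They assume that the noise is independent of the cause and generates no more entropy than Gaussian noise would. We drop both assumptions. For real variables, we determine the largest entropy that an arbitrary perturbation can generate, as a function of $J$, its bias and its conditional variance. For noise with zero conditional mean, the optimal threshold is $(e^{2\Delta}-1)/J$ if $\Delta\ge 0.7968\ldots$, and $6.176\ldots\Delta^2/J$ otherwise. For independent noise and $\Delta\to0$, it is $(\pi^2+o(1))\,\Delta/(J\log(1/\Delta))$.

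## 1 Introduction

Let a real cause $X$ determine its effect through an invertible function, $Y=f(X)$. After normalizing both variables, Information Geometric Causal Inference (IGCI) [Daniušis et al., 2010, Janzing et al., 2012] finds the right direction if
$$\Delta:=S(X)-S(Y)>0,$$
where $S$ denotes differential entropy. In practice one observes a perturbed effect $\tilde Y$, and it matters how large a perturbation the gap $\Delta$ can absorb.

Write $p$ for the density of $Y$ and $J=\int p'^2/p$ for its Fisher information. Two earlier results address this question. (1) Theorem 1 of Daniušis et al. [2010] gives $S(\tilde Y)<S(X)$ for $\tilde Y=Y+\sqrt\sigma E$ whenever
$$J\sigma<e^{2\Delta}-1. \tag{1}$$
Here $E$ must be standardized, independent of $Y$, and satisfy their condition (16). That condition is equivalent to
$$S(Y+\sqrt\sigma E)\le S(Y+\sqrt\sigma Z), \tag{2}$$
with $Z$ an independent standard Gaussian, so it reduces the problem to the Gaussian case by assumption. (2) The dimensional form [Erbar et al., 2015] of the HWI inequality of Otto and Villani [2000] needs no such assumption. It yields
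$$S(\tilde Y)-S(Y)\le\log\Big(1+\sqrt{J\,\mathbb E(\tilde Y-Y)^2}\Big), \tag{3}$$
which is the best bound we know of for dependent noise. However, it charges random scatter as much as a systematic distortion of $f$, and it replaces the right side of (1) with $(e^\Delta-1)^2$.

For independent noise, the generated entropy is a mutual information. Further bounds are then available if the noise has finite Fisher information [Efroimovich, 1979], is log-concave [Aras et al., 2019], or is bounded or has a differentiable density [Górecki et al., 2024]. Liu [2022] studied the corresponding extremal problem for interference channels and determined when Gaussians are locally optimal. These results do not cover noise whose law varies with the cause.

We describe an arbitrary perturbation by its mean squared bias and its mean conditional variance:
$$M:=\mathbb E[\tilde Y\mid X],\qquad B:=\mathbb E(M-Y)^2,\qquad \sigma:=\mathbb E(\tilde Y-M)^2. \tag{4}$$
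Thus $B=0$ says only that $f$ is the regression function. Throughout, $Y$ and $\tilde Y$ have finite variance and, except in Subsection 3.4, $p$ is absolutely continuous on $\mathbb R$ with $J<\infty$. Then $p$ is bounded and $S(Y)$ is finite. A variable without a density has entropy $-\infty$.

**Example 1 (Gaussian effect)**
Let $Z_1,Z_2$ be independent standard Gaussians, $Y=Z_1/\sqrt J$ and $\tilde Y=Y+\sqrt B Z_1+\sqrt\sigma Z_2$. Then $S(\tilde Y)-S(Y)=g(\sqrt{JB},\sqrt{J\sigma})$, where
$$g(\beta,s):=\tfrac12\log\big((1+\beta)^2+s^2\big).$$

One can sometimes generate more entropy by placing several such models far apart, with different parameters in each. Section 2 proves that nothing generates more than these mixtures, which gives the exact noise tolerance (Theorem 1). Section 3 evaluates it in special cases. Section 4 treats independent noise and small gaps (Theorem 2).

## 2 Noise-generated entropy in terms of monotone transport

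A simple case suggests the method. Let $T$ be the increasing map that sends the law of $Y$ to that of $\tilde Y$, so that $S(\tilde Y)-S(Y)=\mathbb E\log T'(Y)$. If $B=0$ and $|T(y)|\ge|y|$ everywhere, then $H=\sqrt{T^2-y^2}$ satisfies $\mathbb EH(Y)^2=\sigma$ and $T'^2\le1+H'^2$. One may therefore hope to bound $\log T'$ by a derivative and integrate by parts.

This last step comes from the transport proof of the HWI inequality by Cordero-Erausquin [2002], which uses $T-y$ in place of $H$. To make it work with $H$, we replace the origin by a moving center and then truncate.

### 2.1 The extremal function

We weight the bias by a factor $k>1$ and consider the cost $kB+\sigma$. Transport costs involving conditional means and variances have been studied by Alibert et al. [2019] and Gozlan and Juillet [2020]. Put
$$\mu:=\frac k{k-1},\qquad \rho_k:=\frac{\sqrt k}{k-1},$$
so that $1/k+1/\mu=1$ and $\mu+\rho_k^2=\mu^2$.

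On the arc $k\beta^2+s^2=\rho^2$ with $\beta,s\ge0$, we have $e^{2g}=1+\rho^2+2\beta-(k-1)\beta^2$. The maximum of $g$ on this arc is therefore
$$\gamma_k(\rho):=\begin{cases}\log(1+\rho/\sqrt k),&0\le\rho\le\rho_k,\\[2pt] \frac12\log(\mu+\rho^2),&\rho\ge\rho_k,\end{cases}$$
and it satisfies
$$\tfrac12\log(1+\rho^2)\le\gamma_k(\rho)\le\min\big\{\tfrac12\log(\mu+\rho^2),\ \log(1+\rho)\big\}. \tag{5}$$

Call $(A,c)$ *admissible for $k$* if $\gamma_k(\rho)\le A+c\rho$ for all $\rho\ge0$. This forces $A\ge0$ and $c>0$. The infimum of these affine functions is the least concave majorant $\hat\gamma_k$ of $\gamma_k$. Define
$$\Psi(\beta,s):=\inf_{k>1}\hat\gamma_k\Big(\sqrt{k\beta^2+s^2}\Big). \tag{6}$$
The function $\Psi$ is nondecreasing in both arguments. By the definition of $\gamma_k$ and by (5),
$$g(\beta,s)\le\Psi(\beta,s)\le\log\big(1+\sqrt{\beta^2+s^2}\big). \tag{7}$$

### 2.2 Reformulation along the transport map

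In this subsection $Y$ and $\tilde Y$ have smooth, positive, bounded densities, so $T$ is an increasing diffeomorphism of $\mathbb R$. Here and in Lemma 4, $M$ may be the conditional expectation of $\tilde Y$ given any $\sigma$-field. Fix $k>1$ and let $\delta(y):=T(y)-y$.

**Lemma 1 (moving center)**
There is a nondecreasing, locally Lipschitz function $\chi$ such that $u:=y-\chi$ and $v:=T-\chi$ satisfy:

(a) $u(y)$ lies between $0$ and $(k-1)\delta(y)$ for every $y$;

(b) $\chi'\cdot(v-\mu u)=0$ almost everywhere.

**Proof**: Let $\xi(y):=y-(k-1)\delta(y)$ and
$$\chi_+(y):=\sup_{x\le y}\min\{\xi(x),x\},\qquad \chi_-(y):=\inf_{x\ge y}\max\{\xi(x),x\}.$$
Both functions are finite, nondecreasing and locally Lipschitz. We have $\chi_+=y$ where $\delta\le0$, and $\xi\le\chi_+\le y$ where $\delta>0$. Likewise, $\chi_-=y$ where $\delta\ge0$, and $y\le\chi_-\le\xi$ where $\delta<0$.

Set $\chi:=\chi_++\chi_--y$. It equals $\chi_+$ on $\{\delta>0\}$, $\chi_-$ on $\{\delta<0\}$, and $y$ on $\{\delta=0\}$. This gives (a). Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence $\chi'\ge0$ a.e., and $\chi$ is nondecreasing.

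For (b), note that $v-\mu u=(\mu-1)(\chi-\xi)$. Suppose $\chi(y)\ne\xi(y)$. Then $\delta(y)\neq0$, say $\delta(y)>0$. The running supremum $\chi_+(y)$ strictly exceeds the current value $\xi(y)$, so $\chi$ is constant near $y$. The case $\delta(y)<0$ is symmetric. □

Define $Q:=v^2-\mu u^2$. Where $\delta=0$, we have $u=v=Q=0$. Elsewhere, (a) shows that $v$ has the sign of $\delta$, that $u$ has this sign or vanishes, and that
$$|v|-|u|=|\delta|,\qquad |v|\ge\mu|u|,\qquad Q\ge v^2/k>0. \tag{8}$$
By (b), the motion of the center does not contribute to the derivative of $Q$:
$$Q'=2(vT'-\mu u)\quad\text{a.e.} \tag{9}$$

**Lemma 2 (lower bound on the cost)**
$\mathbb E\,Q(Y)\le kB+\sigma$.

**Proof**: Let $m$ be nondecreasing with $m(Y)$ distributed as $M$. Below, all functions are evaluated at $Y$. The monotone coupling minimizes the mean squared distance, so $\mathbb E(m-Y)^2\le B$. Moreover, $\mathbb ET=\mathbb Em$ and $\mathbb ET^2-\mathbb Em^2=\sigma$.

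For $x\in\mathbb R$ and $z=T(x)$, the conditional Jensen inequality gives
$$\mathbb E[(m-z)1_{Y>x}]\le\mathbb E(M-z)_+\le\mathbb E(\tilde Y-z)_+=\mathbb E[(T-z)1_{Y>x}].$$
Thus $\mathbb E[(T-m)(1_{Y>x}-1_{0>x})]\ge0$. Integrating against $\chi'(x)\,dx$ yields $\mathbb E[(T-m)\chi]\ge0$. Fubini's theorem applies because $\chi(Y)$ is square integrable by (a). Consequently,
$$kB+\sigma\ge\mathbb E\big[k(m-Y)^2+T^2-m^2-2(T-m)\chi\big]=\mathbb E\big[k(m-Y)^2+v^2-(m-Y+u)^2\big].$$
Since $1/k+1/\mu=1$, we have $(m-Y+u)^2\le k(m-Y)^2+\mu u^2$, and the claim follows. □

**Lemma 3 (tangent inequality)**
Let $(A,c)$ be admissible for $k$. Suppose that the numbers $u\ge0$ and $v>0$ satisfy $v\ge\mu u$ and $c\sqrt{v^2-\mu u^2}<v-u$. Then, for every $z>0$,
$$\log z\le A+c\,\frac{vz-\mu u}{\sqrt{v^2-\mu u^2}}.$$

**Proof**: For $0\le r\le1/\mu$, define
$$\lambda(r):=\frac c{\sqrt{1-\mu r^2}},\qquad \omega(r):=\frac{1-r}{\sqrt{1-\mu r^2}},\qquad F(r):=\lambda\mu r-1-\log\lambda .$$
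Since $\log z\le\lambda z-1-\log\lambda$, it suffices to prove $F(u/v)\le A$. Differentiation gives
$$(\log\omega)'=\frac{\mu r-1}{(1-r)(1-\mu r^2)}\le0,\qquad F'=\frac{\mu(\lambda-r)}{1-\mu r^2}.$$
By hypothesis, $\omega(u/v)>c$. Hence $\{\omega\ge c\}$ is an interval $[0,r_1]$ with $r_1>0$, and it contains $u/v$.

Let $r$ maximize $F$ on this interval. Since $F'(0)>0$, we have $r>0$, and therefore $\lambda\ge r$. Either $F'(r)=0$ or $r=r_1$, which leaves three cases.

*Case 1: $\lambda=r$.* Put $\rho=\sqrt{1-\mu r^2}/r$. Then $\mu+\rho^2=r^{-2}\ge\mu^2$, so $\rho\ge\rho_k$ and $\gamma_k(\rho)=-\log r$. Also $c\rho=1-\mu r^2$. Thus $F(r)=\gamma_k(\rho)-c\rho\le A$.

*Case 2: $r=1/\mu$.* Here $\lambda=c\sqrt k$ and $c\le\omega(r)=1/\sqrt k$, so $1/\mu\le\lambda\le1$. Put $\rho=\sqrt k(1/\lambda-1)\in[0,\rho_k]$. Then
$$F(r)=\lambda-1-\log\lambda=\gamma_k(\rho)-c\rho\le A.$$

*Case 3: $\omega(r)=c$.* Now $\lambda=(1-r)/(1-\mu r^2)$, which implies
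$$\frac12\le\frac1{1+r}\le\lambda\le1,\qquad \lambda r=\lambda-c^2,\qquad F(r)=-\log\lambda-\frac{1-\lambda}r .$$
In particular, $0\le1-\lambda\le\lambda r$. On $(0,1]$ we have $-\log\lambda\le(1-\lambda)/\sqrt\lambda$ and $\lambda-\lambda^{3/2}\le c_1^2$, where $c_1:=\sqrt{4/27}$. Therefore
$$F(r)\le\frac{1-\lambda}{\lambda r}\cdot\frac{\lambda-\lambda^{3/2}-c^2}{\sqrt\lambda}\le\sqrt2\,(c_1^2-c^2)_+ .$$
If $c\ge c_1$, this gives $F(r)\le0\le A$. If $c<c_1$, then $\sqrt2(c_1+c)<2$. Since $2c_1<0.77<\frac12\log5$, inequality (5) gives
$$F(r)\le2(c_1-c)<\tfrac12\log5-2c\le\gamma_k(2)-2c\le A.\qquad\square$$

### 2.3 Causal inference under arbitrary noise

We now remove the smoothness assumptions.

**Lemma 4 (entropy generated by an arbitrary perturbation)**
$$S(\tilde Y)-S(Y)\le\Psi\big(\sqrt{JB},\sqrt{J\sigma}\big).$$

**Proof**: Fix $k>1$ and an admissible pair $(A,c)$. We must show that
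$$S(\tilde Y)-S(Y)\le A+c\sqrt{J(kB+\sigma)}. \tag{10}$$

Add the same independent Gaussian $\sqrt\epsilon Z$ to $Y$, $M$ and $\tilde Y$, and adjoin $Z$ to the conditioning $\sigma$-field. This preserves $B$ and $\sigma$, does not increase $J$, and does not decrease $S(\tilde Y)$. By de Bruijn's identity, it increases $S(Y)$ by at most $\epsilon J/2$. Since $\epsilon$ is arbitrary, it suffices to prove (10) in the setting of Subsection 2.2. There both entropies are finite, and a change of variables gives
$$S(\tilde Y)-S(Y)=\int p\log T',$$
with an absolutely convergent integral.

Define
$$G:=\operatorname{sign}(\delta)\,\min\big\{|\delta|,\ c\sqrt Q\big\}.$$
By (8) and (9), $|(\sqrt Q)'|\le\sqrt k\,(T'+1)$ a.e. on $\{\delta\ne0\}$. Since $G$ is continuous and vanishes on $\{\delta=0\}$, it is locally Lipschitz. We claim that
$$\log T'\le A+G'\quad\text{a.e.} \tag{11}$$
Almost everywhere on $\{G=\delta\}$ we have $G'=T'-1\ge\log T'$, and $A\ge0$. The complement of this set is the open set $\{c\sqrt Q<|\delta|\}$. There (9) gives
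$$G'=c\,\frac{|v|T'-\mu|u|}{\sqrt Q}\quad\text{a.e.},$$
and by (8), Lemma 3 applies to $|u|$, $|v|$ and $z=T'$. This proves (11).

Multiply (11) by $p$ and integrate by parts over a bounded interval. Since $Gp$ is integrable, the boundary terms tend to zero along suitable sequences of endpoints going to $\pm\infty$. The Cauchy–Schwarz inequality and Lemma 2 then give
$$\int p\log T'\le A-\int Gp'\le A+\sqrt{J\,\mathbb EG(Y)^2}\le A+c\sqrt{J(kB+\sigma)}.\qquad\square$$

**Lemma 5 (separated Gaussian mixtures are extremal)**
Let $\beta,s\ge0$, and define $B$ and $\sigma$ using $M=\mathbb E[\tilde Y\mid Y]$. The supremum of $S(\tilde Y)-S(Y)$ over all pairs with $JB\le\beta^2$ and $J\sigma\le s^2$ equals $\Psi(\beta,s)$.

**Proof**: Lemma 4 gives the upper bound. For $s=0$, Example 1 attains it by (7). Assume from now on that $s>0$.

Let $\Gamma(j,b,\nu):=g(\sqrt{jb},\sqrt{j\nu})$ on $(0,\infty)\times[0,\infty)^2$. Let $W(x)$ be the supremum of $\sum w_i\Gamma(x_i)$ over finite convex combinations $x=\sum w_ix_i$. Then $W$ is concave. It is finite and nonnegative because $0\le\Gamma\le j+b+\nu$. We first show that
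$$W(1,\beta^2,s^2)\ge\Psi(\beta,s). \tag{12}$$

Suppose $\beta>0$. At the interior point $(1,\beta^2,s^2)$, the function $W$ has a supporting affine function $A+\alpha_0j+\alpha_1b+\alpha_2\nu$. All $\alpha_i$ are positive, since $\Gamma$ is unbounded in each variable. Evaluating at $(j,\beta'^2/j,s'^2/j)$ and taking the infimum over $j$ gives, for all $\beta',s'\ge0$,
$$g(\beta',s')\le A+c\sqrt{k\beta'^2+s'^2},\qquad c:=2\sqrt{\alpha_0\alpha_2},\quad k:=\alpha_1/\alpha_2.$$
At $(\beta',s')=(\beta,s)$, the right side is at most $W(1,\beta^2,s^2)$. If $k>1$, then $(A,c)$ is admissible for $k$, and (12) follows. If $k\le1$, then (7) gives
$$\Psi(\beta,s)\le g\big(\sqrt{\beta^2+s^2},0\big)\le A+c\sqrt{k\beta^2+s^2},$$
and (12) follows again.

For $\beta=0$, use $g(\beta',s')\le g(0,s')+\beta'$ and the Cauchy–Schwarz inequality. For every $\epsilon>0$ they give
$$W(1,0,s^2)\ge W(1,\epsilon^2,s^2)-\epsilon\ge\Psi(0,s)-\epsilon.$$
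This completes the proof of (12).

Now fix $0<\theta<1$. By concavity and nonnegativity, $W(1,\theta\beta^2,\theta s^2)\ge\theta\Psi(\beta,s)$. Choose points $(j_i,b_i,\nu_i)$ and positive weights $w_i$, with barycenter $(1,\theta\beta^2,\theta s^2)$, that nearly attain $W$ there. Let $I$ take the value $i$ with probability $w_i$, independently of $Z_1,Z_2$, and put
$$Y=LI+Z_1/\sqrt{j_I},\qquad \tilde Y=Y+V+\sqrt{\nu_I}\,Z_2,\qquad V:=\sqrt{b_I}\,Z_1.$$
Convexity of Fisher information gives $J\le1$. Also
$$B\le\theta\beta^2,\qquad \sigma=\theta s^2+\mathbb E\operatorname{Var}(V\mid Y).$$

Let $L\hat I$ be the center nearest to $Y$. As $L\to\infty$, almost surely $\hat I=I$ eventually. The estimator $\sqrt{b_{\hat I}j_{\hat I}}\,(Y-L\hat I)$ then equals $V$, and it is always bounded by a constant times $|Z_1|$. Hence $\mathbb E\operatorname{Var}(V\mid Y)\to0$, so $\sigma\le s^2$ for large $L$.

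The index $I$ can also be recovered from $\tilde Y$ with vanishing error probability. By Fano's inequality, both $S(Y)-S(Y\mid I)$ and $S(\tilde Y)-S(\tilde Y\mid I)$ converge to the entropy of $I$. Example 1 now gives
$$S(\tilde Y)-S(Y)\to\sum_i w_i\Gamma(j_i,b_i,\nu_i).$$
Letting $\theta\to1$ finishes the proof. □

Together, the last two lemmas give our main result.

**Theorem 1** *Let $Y=f(X)$ and $\Delta=S(X)-S(Y)>0$. Let $\tilde Y$ be any square integrable random variable, with $B$ and $\sigma$ as in (4). If*
$$\Psi\big(\sqrt{JB},\sqrt{J\sigma}\big)<\Delta,$$
*then $S(\tilde Y)<S(X)$. Conversely, whenever $\Psi(\beta,s)>\Delta>0$, there is a model with invertible $f$, gap $\Delta$, $JB\le\beta^2$ and $J\sigma\le s^2$ in which $S(\tilde Y)>S(X)$.*

**Proof**: The first statement follows from Lemma 4. For the second, Lemma 5 provides a pair with $S(\tilde Y)-S(Y)>\Delta$. Take $X=e^\Delta Y$, or any other invertible function of $Y$ with entropy $S(Y)+\Delta$. □

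## 3 Special cases and reference measures

### 3.1 Unbiased noise

Letting $k\to\infty$ in (5) shows that $\Psi(0,\cdot)$ is the least concave majorant of $\frac12\log(1+s^2)$. The latter function is convex on $[0,1]$ and concave on $[1,\infty)$. Its tangent at $s=\sqrt{t_0}$ passes through the origin, where $t_0=3.9215\ldots$ is the positive solution of $\log(1+t)=2t/(1+t)$. With $\Delta_0:=\frac12\log(1+t_0)=0.7968\ldots$, we obtain
$$\Psi(0,s)=\begin{cases}\Delta_0\,s/\sqrt{t_0},&s^2\le t_0,\\[2pt] \frac12\log(1+s^2),&s^2\ge t_0.\end{cases}$$

**Corollary 1** *If $\mathbb E[\tilde Y\mid X]=f(X)$, then $S(\tilde Y)<S(X)$ whenever*
$$J\sigma<\tau(\Delta):=\begin{cases}t_0\,(\Delta/\Delta_0)^2,&\Delta\le\Delta_0,\\[2pt] e^{2\Delta}-1,&\Delta\ge\Delta_0.\end{cases}$$
*For no $\Delta>0$ can $\tau(\Delta)$ be increased.*

For $\Delta\ge\Delta_0$, the threshold (1) thus holds even if the scale and shape of the noise vary arbitrarily with the cause. Table 1 compares the three guarantees.

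Table 1: Thresholds for $J\sigma$ under unbiased noise

| $\Delta$ | From (3) | Corollary 1 (optimal) | From (1), assuming independence and (2) |
|---|---|---|---|
| 0.05 | 0.0026 | 0.0154 | 0.105 |
| 0.2 | 0.049 | 0.247 | 0.492 |
| 0.5 | 0.421 | 1.544 | 1.718 |
| 1 | 2.95 | 6.39 | 6.39 |
| 2 | 40.8 | 53.6 | 53.6 |

### 3.2 Biased noise

The two branches of $\gamma_k$ join with equal derivatives. If $k\le2$, then $\rho_k^2\ge\mu$, so both branches are concave and $\hat\gamma_k=\gamma_k$. For $k$ sufficiently close to $1$, this gives
$$\Psi(\beta,s)\le\log\big(1+\sqrt{\beta^2+s^2/k}\big).$$
Since $\mathbb E(\tilde Y-Y)^2=B+\sigma$, Lemma 4 is strictly stronger than (3) whenever $\sigma>0$. The two agree when $\sigma=0$.

There is also a simple formula on a large region:
$$\Psi(\beta,s)=\tfrac12\log\big((1+\beta)^2+s^2\big)\quad\text{if }\ \beta\ge1\ \text{ or }\ \beta+\frac{s^2}{1+\beta}\ge t_0 .$$
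The case $\beta=0$ was treated above. For $\beta>0$, take $k=1+1/\beta$ and $\rho^2=k\beta^2+s^2$. Then $\mu=1+\beta$, $\rho\ge\rho_k$ and $\gamma_k(\rho)=g(\beta,s)$. Under the first condition, $k\le2$. Under the second, $\rho^2/\mu\ge t_0$, so the concave function $\frac12\log\mu+\Psi(0,\cdot/\sqrt\mu)$, which majorizes $\gamma_k$ by (5), touches it at $\rho$. In both cases $\hat\gamma_k(\rho)=g(\beta,s)$, and (7) gives equality.

### 3.3 Gaussian reference measure

With Gaussian references, IGCI standardizes the observed data, so the noise also changes the normalization. The score is $C_{X\to Y}=D_G(X)-D_G(Y)$, where $D_G(Y)=\frac12\log(2\pi e\operatorname{Var}Y)-S(Y)$. Put $\Delta=-C_{X\to Y}>0$. For unbiased noise,
$$C_{X\to\tilde Y}=-\Delta+S(\tilde Y)-S(Y)-\tfrac12\log\Big(1+\frac\sigma{\operatorname{Var}Y}\Big).$$
Hence IGCI decides correctly whenever $J\sigma<\tau(\Delta)$.

The threshold is optimal for this score too. Given $s^2>\tau(\Delta)$, use the mixtures of Lemma 5 with $\beta=0$ and at least two components, duplicating one if necessary. As $L\to\infty$, both $\operatorname{Var}Y$ and $D_G(Y)$ diverge. Choose the law of $X$ to be an equal mixture of two unit Gaussians with $D_G(X)=D_G(Y)-\Delta$. This is possible by continuity in their separation. Let $f$ be the increasing diffeomorphism from this law to that of $Y$, and set $X=f^{-1}(Y)$. For large $L$ we then have $C_{X\to Y}=-\Delta$ and $C_{X\to\tilde Y}>0$.

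### 3.4 Uniform reference measure on $[0,1]$

If $X$, $Y$ and $\tilde Y$ take values in $[0,1]$, the score with uniform reference is $S(\tilde Y)-S(X)$. When $p$ does not vanish at an endpoint, its Fisher information on $\mathbb R$ is infinite and (1) says nothing. Our guarantee still holds with
$$J_0:=\int_0^1p'^2/p$$
in place of $J$, provided that $p$ is absolutely continuous on $[0,1]$ and $J_0<\infty$.

To see this, extend $p$ by successive reflections to $[0,L]$, with $L$ even. Outside this interval, continue it by $p(0)e^{-\operatorname{dist}(y,[0,L])}$, and normalize. Use the correspondingly reflected perturbation in each unit cell, and no perturbation in the tails. With $w=L/(L+2p(0))$, the new model has Fisher information $wJ_0+1-w$. Its squared bias, conditional variance and generated entropy are $w$ times the original ones. Now apply (10) and let $L\to\infty$.

## 4 Adding small independent noise

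For $\Delta<\Delta_0$, the extremal models above put all their noise on part of the data. It is natural to ask whether independence alone restores (1). For small gaps it does not. Define
$$\Phi(t):=\sup\{S(Y+N)-S(Y):\ N\perp\!\!\!\perp Y,\ J\operatorname{Var}N\le t\}.$$
The optimal threshold for $J\sigma$ under independent noise is $\tau_{\rm ind}(\Delta):=\sup\{t:\Phi(t)<\Delta\}$.

The following lemma limits how much mass a shift can move into regions of much lower density.

**Lemma 6 (mass moved by a shift)**
For $a\in\mathbb R$ and $0<\eta\le\frac12$,
$$P\{p(Y+a)\le\eta^2p(Y)\}\le(1/\pi+\eta)^2\,a^2J.$$

**Proof**: The case $a=0$ is trivial, and by reflection we may assume $a>0$. The function $\psi=\sqrt p$ belongs to $H^1(\mathbb R)$, with $\int\psi'^2=J/4$. Let $U$ be the closed set $\{y:\psi(y+a)\le\eta\psi(y)\}$.

Fix $y\in U$ and write $\|\cdot\|$ for the norm of $L^2[y,y+a]$. Then
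$$\psi(y+a)\le\frac\eta{1-\eta}\big(\psi(y)-\psi(y+a)\big)\le2\eta\sqrt a\,\|\psi'\|.$$
Wirtinger's inequality for a function vanishing at one endpoint gives $\|\psi-\psi(y+a)\|\le(2a/\pi)\|\psi'\|$. Hence
$$\|\psi\|\le2a(1/\pi+\eta)\|\psi'\|.$$
Cover $U\cap[-R,\infty)$ by disjoint intervals $[y_i,y_i+a)$, taking each $y_i$ to be the first point of this set not yet covered. Sum the squared inequalities and let $R\to\infty$. □

**Theorem 2** *As $t\to0$,*
$$\Phi(t)=\frac t{\pi^2}\log\frac1t+O\Big(t\log\log\frac1t\Big).$$
*Consequently, as $\Delta\to0$,*
$$\tau_{\rm ind}(\Delta)=(\pi^2+o(1))\,\frac\Delta{\log(1/\Delta)}.$$

**Proof**: Put $\ell=\log(1/t)$, and let $t$ be small.

*Upper bound.* After scaling and centering, $J=1$ and $\mathbb EN^2\le t$. Write $p_a=p(\cdot-a)$. For every density $q$, the standard variational bound on mutual information gives
$$S(Y+N)-S(Y)=I(N;Y+N)\le\mathbb E\,D(p_N\,\|\,q). \tag{13}$$

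Let $\bar p$ be the convolution of $p+|p'|$ with $\frac12e^{-|\cdot|}$, divided by its mass $1+\int|p'|\le2$. Averaging the two identities
$$p(x)=\int_{-\infty}^x(p+p')(z)\,e^{z-x}dz=\int_x^\infty(p-p')(z)\,e^{x-z}dz$$
shows that $p\le2\bar p$. Also $\bar p(y-a)\le e^{|a|}\bar p(y)$. Choose $q=(1-t)p+t\bar p$. Then
$$\frac{p_a}q\le\frac{2e^{|a|}}t,\qquad \int(\sqrt{p_a}-\sqrt q)^2\le\frac{a^2}2+4t. \tag{14}$$
The second estimate uses $\|\sqrt{p_a}-\sqrt p\|_2\le|a|/2$ and $\|\sqrt p-\sqrt q\|_2^2\le\|p-q\|_1\le2t$.

We have $D(p_a\|q)=\int q\,\phi(p_a/q)$, where $\phi(x)=x\log x-x+1$. Let $K=2\ell^2$, which exceeds $e^3$ for small $t$. For $x\le K$,
$$\phi(x)\le4(\log K)(\sqrt x-1)^2.$$
This follows from $\phi(x)\le(x-1)^2$ for $x\le4$, and from $\phi(x)\le x\log K$ for $4\le x\le K$. For $x>K$ we use $\phi(x)\le x\log x$.

On $\{p_a>Kq\}$ we have $p_a\ge\ell^2p$. By Lemma 6 with $\eta=1/\ell$, the $p_a$-probability of this set is at most $\min\{1,(1/\pi+1/\ell)^2a^2\}$. Using (14) and $|a|\min\{1,a^2\}\le a^2$, we get
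$$D(p_a\|q)\le4\log K\Big(\frac{a^2}2+4t\Big)+(\ell+\log2)\Big(\frac1\pi+\frac1\ell\Big)^2a^2+a^2.$$
Substituting into (13) gives $\Phi(t)\le t\ell/\pi^2+O(t\log\ell)$.

*Lower bound.* We use a rare jump, as in on-off signaling [Verdú, 1990]. Let
$$p(y)=\frac2{1+\ell}\times\begin{cases}\sin^2(\pi y/2),&0\le y\le1,\\[2pt] \cos^2\big(\pi(y-1)/(2\ell)\big),&1\le y\le1+\ell,\end{cases}$$
and $p=0$ elsewhere. Then $J=\pi^2/\ell$ and $\theta:=P(Y<1)=1/(1+\ell)$. Let $N=-1$ with probability $\epsilon=t\ell/\pi^2$, and $N=0$ otherwise. Thus $J\operatorname{Var}N\le t$.

The binary entropy satisfies $x\log(1/x)\le h_2(x)\le x\log(1/x)+x$. By data processing,
$$I(N;Y+N)\ge I(N;1_{Y+N<0})=h_2(\epsilon\theta)-\epsilon h_2(\theta)\ge\epsilon\theta\Big(\log\frac1\epsilon-1\Big)=\frac{t\ell}{\pi^2}-O(t\log\ell).$$

Since $\Phi$ is nondecreasing, inverting its asymptotics gives the formula for $\tau_{\rm ind}$. □

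## 5 Discussion

We have determined how much bias and noise the entropy criterion tolerates when nothing else is known about the perturbation. For small gaps, the optimal threshold on $J\,\mathbb E(\tilde Y-Y)^2$ depends strongly on the noise model. To leading order it is:

- $\Delta^2$ for an arbitrary perturbation, as (3) and Example 1 already show;
- $6.176\ldots\Delta^2$ for unbiased noise, by Corollary 1;
- $\pi^2\Delta/\log(1/\Delta)$ for independent centered noise, by Theorem 2.

Under the additional assumption (2), Daniušis et al. obtain $2\Delta$. That assumption therefore cannot simply be deleted for small gaps. For $\Delta\ge\Delta_0$, in contrast, both it and independence can be replaced by unbiasedness at no loss.

Two questions are not settled here. For independent noise and $\Delta<\Delta_0$, we have found the threshold only asymptotically. Furthermore, the moving center of Lemma 1 uses the order of the real line, and we have not proved an analogue of Theorem 1 for random vectors.
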